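\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\let\hat\widehat
\let\tilde\widetilde
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Minimax Rates for Density-Optimal Treatment Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A treatment regime is density-optimal if it brings the counterfactual outcome density as close as possible to a known target. We determine how well such a regime can be learned. We assume a binary unconfounded treatment, positivity, and target and conditional outcome densities that are $s$-H\"older on $[0,1]^q$ and bounded away from zero. Regret is measured in the square root of a smooth divergence, such as $L_2^2$, squared Hellinger, Kullback--Leibler or $\chi^2$. For every class of regimes of VC dimension $V\le n$, with known propensity score, the minimax regret is of order
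$$\sqrt{V/n}+(\sqrt V/n)^{2s/(4s+q)}.$$
Thus, when $V=o(n^{q/(2s+q)})$, the regret is of smaller order than the error of estimating the density of even one fixed regime. For larger classes, optimizing the whole density costs no more than optimizing a mean. Estimated nuisance functions add a doubly robust product of errors, which cannot be removed in general. We also compete with all measurable regimes, when the conditional densities are $\beta$-H\"older in $d$ covariates. The minimax regret is then $n^{-\beta/(2\beta+d)}+n^{-2/(4+d/\beta+q/s)}$, with no knowledge or smoothness of the propensity score or covariate distribution. These rates hold for all $s,\beta>0$ and are sharp up to constants. Total variation behaves differently: for classes containing both constant regimes, its worst-case regret is at least the density estimation rate, up to a logarithm.
\end{abstract}

\section{Introduction}

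Treatment regimes are usually ranked by the mean outcome they produce. For outcomes such as blood pressure or hormone levels, however, neither large nor small values are desirable. A natural goal is then to make the treated population resemble a healthy reference population. Two regimes can match the reference in mean and variance even though one of them splits patients into an overtreated and an undertreated group. A distance between densities tells them apart.

\citet{KBW} developed efficient estimators of such distances for a fixed treatment level, and named density-optimal treatment regimes as a topic for future work. We formalize that problem as follows: given a target density $g$ and a class of regimes $\Pi$, learn a regime $\delta$ whose counterfactual density $p_\delta$ is nearly as close to $g$ as that of the best member of $\Pi$. An $s$-smooth density on $[0,1]^q$ can only be estimated at rate $n^{-s/(2s+q)}$ \citep{Tsy}, and one might expect this to limit the regret.

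For smooth divergences it does not. Suppose the densities are $s$-smooth and bounded away from zero, the propensity score is known and bounded away from zero and one, and regret is measured in the square root of the divergence. We show that the minimax regret over any class of VC dimension $V\le n$ is of order
\begin{equation}\label{eq:r}
r_n(V)=\max\Big\{\sqrt{V/n},\ (\sqrt V/n)^{2s/(4s+q)}\Big\}.
\end{equation}
If the conditional densities are also $\beta$-smooth in $d$ covariates, the minimax regret against all regimes is of order
\begin{equation}\label{eq:rho}
\rho_n=\max\Big\{n^{-1/(2+d/\beta)},\ n^{-2/(4+d/\beta+q/s)}\Big\},
\end{equation}
whether or not the propensity score is known. Each rate has two phases. In one, it equals the rate for optimizing a mean. In the other, it is slower than that but faster than density estimation.

The literature on mean-optimal regimes is large \citep{Murphy,Manski}, and the rate $\sqrt{V/n}$ is due to \citet{KT18} and \citet{AW}. Quantiles and rank-dependent welfare were studied by \citet{Wang} and \citet{KT21}. More recently, \citet{Fang} considered risk-sensitive individualized rules, and \citet{Huang} considered distribution-valued outcomes. The closest decision problem to ours is that of \citet{Kock}, who learn the best mixture of treatments and include distance to an ideal distribution function as an example. Their objective must be Lipschitz in the supremum norm on distribution functions. This gives root-$n$ regret, but excludes distances between densities. We know of no earlier minimax regret rates for the latter.

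Our proofs draw on work about a single distribution. For bounded $V$, \eqref{eq:r} is the rate for goodness-of-fit testing \citep{Ingster} and for estimating an $L_2$ norm \citep{LNS}. Our criterion builds on estimators of integral functionals \citep{BR,BM}. In our lower bounds, each covariate stratum poses a likelihood-free testing problem, whose sample complexity was found by \citet{GP}. The main difficulty lies in attaining the resulting rate over an arbitrary class and for a non-quadratic divergence. We do so with a two-scale expansion of the divergence and uniform bounds on its stochastic terms, two of which use the Gaussian chain rule of \citet{Maurer}.

Sections \ref{sec:setup} and \ref{sec:target} describe the model and the regret. Section \ref{sec:lower} gives lower bounds. Section \ref{sec:est} constructs a learner that matches them, first for restricted classes and then for all regimes, and goes on to treat computation and other losses. All proofs are in the Appendix.

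\section{Setup}\label{sec:setup}

We observe $n$ independent copies of $Z=(X,A,Y)\sim\Pb$, with covariates $X\in[0,1]^d$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]^q$. Write $\pi_a(x)=\Pb(A=a\mid X=x)$, and let $\eta_a(y\mid x)$ be the density of $Y$ given $X=x$ and $A=a$. A regime is a measurable map $\delta:[0,1]^d\to[0,1]$ giving the probability of treatment. With $\delta_1=\delta$ and $\delta_0=1-\delta$, define
$$p_\delta(y)=\sum_{a=0}^1\int\delta_a(x)\,\eta_a(y\mid x)\,d\Pb(x).$$
Under consistency ($Y=Y^A$), exchangeability ($A$ independent of $Y^a$ given $X$) and positivity, this is the outcome density if everyone follows $\delta$.

Let $\|\cdot\|_{C^s}$ be the H\"older norm. It controls the derivatives of order at most $\lceil s\rceil-1$, and the $(s-\lceil s\rceil+1)$-H\"older constants of the highest ones. Fix $s>0$, $L>1$ and $\epsilon\in(0,1/2)$.

\begin{assumption}[Positivity]
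$\pi_a(x)\ge\epsilon$ for all $a,x$.
\end{assumption}
\begin{assumption}[Outcome smoothness]
$\|\eta_a(\cdot\mid x)\|_{C^s}\le L$ and $\eta_a(y\mid x)\ge1/L$ for all $a,x,y$.
\end{assumption}

Let $\cP$ be the set of distributions satisfying both assumptions. It leaves the law of $X$, and the dependence of $\pi_a$ and $\eta_a$ on $x$, otherwise unrestricted. For $\beta>0$, let $\cP_\beta\subset\cP$ require also that $\|\eta_a(y\mid\cdot)\|_{C^\beta}\le L$ for all $a,y$. We write $\cP(\pi)$ and $\cP_\beta(\pi)$ for the submodels with a given propensity score. The target $g$ is any known density with $\|g\|_{C^s}<L$ and $\inf g>1/L$.

\section{Target Parameters}\label{sec:target}

\subsection{Distances}

As in \citet{KBW}, let $D_f(p,g)=\int f\{p(y),g(y)\}g(y)\,dy$. We call $D_f$ \emph{smooth} if, for some constant $c_f$, the function $F(t,v)=vf(t,v)+c_f(t-v)$ is infinitely differentiable on $(0,\infty)^2$ and satisfies
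$$F(v,v)=\partial_1F(v,v)=0,\qquad \partial_1^2F>0.$$
Then $D_f(p,g)=\int F(p,g)\,dy$. We assume $D_f$ is smooth throughout, and treat total variation separately.

\begin{example}[Smooth distances]
The $L_2^2$, $\chi^2$, squared Hellinger and Kullback--Leibler distances have $F(t,v)$ equal to $(t-v)^2$, $(t-v)^2/v$, $(\sqrt t-\sqrt v)^2$ and $t\log(t/v)-t+v$, respectively.
\end{example}

\subsection{Regimes \& Regret}

The loss of a regime, and its regret relative to a class $\Pi$, are
$$\Delta(\delta)=\sqrt{D_f(p_\delta,g)},\qquad \Reg(\delta)=\Delta(\delta)-\inf_{\delta'\in\Pi}\Delta(\delta').$$
For instance, $\Delta$ may be the $L_2$ or Hellinger metric. We call the target \emph{attainable} if $p_\delta=g$ for some $\delta\in\Pi$; this is not assumed unless stated. Because the loss is nonlinear, the best treatment at one covariate value depends on how everyone else is treated.

We say $\Pi$ has \emph{dimension} $V\ge1$ if its covering numbers satisfy
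\begin{equation}\label{eq:ent}
\log N\{t,\Pi,L_2(Q)\}\le C_0V\log(e/t)
\end{equation}
for all $t\in(0,1]$ and all probability measures $Q$. We say $\Pi$ \emph{shatters} $V$ points if it realizes every pattern in $\{0,1\}^V$ on them.

\begin{example}[VC classes]
A class of deterministic regimes with VC dimension $V$ shatters $V$ points, and has dimension $V$ with a universal $C_0$ \citep{Haussler}.
\end{example}

\begin{example}[Convex classes]\label{ex:convex}
The randomized regimes that are constant on each of $V$ strata have dimension $V$ and shatter $V$ points. The mixtures of $V$ given regimes also have dimension $V$.
\end{example}

Constants in $\lesssim$ and $\asymp$ may depend on $s,q,L,\epsilon,f,g,C_0$, and on $\beta,d$ in results about $\cP_\beta$. They never depend on $n$, $V$ or $\Pb$. For measurability, classes satisfying \eqref{eq:ent} are taken to have a countable subset that is dense under pointwise convergence. Minimizers may be replaced by $1/n$-approximate minimizers.

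\section{Minimax Lower Bounds}\label{sec:lower}

In this section we give the benchmarks that our learner will attain. Infima are over all learners $\hat\delta$, which may output randomized regimes outside $\Pi$.

\begin{theorem}\label{thm:lower}
Let $\pi$ be any propensity score satisfying positivity.
\begin{enumerate}
\item[(a)] If $\Pi$ shatters $V\le n$ points, then $\inf_{\hat\delta}\sup_{\cP(\pi)}\E\,\Reg(\hat\delta)\gtrsim r_n(V)$.
\item[(b)] If $\Pi$ consists of all regimes, then $\inf_{\hat\delta}\sup_{\cP_\beta(\pi)}\E\,\Reg(\hat\delta)\gtrsim\rho_n$.
\item[(c)] Let $\Pi$ contain the constant regimes $0$ and $1$, and let $e_1,e_2\in[0,1]$. Over the distributions in $\cP$ with $\|\pi_a-1/2\|_\infty\le e_1$ and $\|\eta_a-g\|_\infty\le e_2$ for both $a$, the minimax regret is $\gtrsim e_1e_2$.
\end{enumerate}
All three bounds hold even if the target is known to be attainable, and also hold with $\TV(p_\delta,g)$ in place of $\Delta(\delta)$. Bounds (a) and (b) hold even if both potential outcomes of every subject are observed.
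\end{theorem}

The last statement shows that assigning treatment adaptively cannot improve the rates.

To see where \eqref{eq:r} comes from, take $V$ equally likely strata. In each stratum one arm has density $g$ and the other has density $g+u$, where $u$ is unknown and common to all strata. Suppose the good arm is revealed in all strata but one. We must then classify about $n/V$ observations, using about $n$ labelled ones. If $u$ has size $\rho$ and is spread over $k$ bins, this requires both $n/V\gtrsim\rho^{-2}$ and $n\cdot(n/V)\gtrsim k\rho^{-4}$, which is the trade-off of \citet{GP}. Smoothness allows $k\asymp\rho^{-q/s}$, and \eqref{eq:r} follows. The Appendix gives a direct proof, with one prior serving all strata. Part (c) is a structure-agnostic bound in the sense of \citet{BKW}.

\section{Estimation and Learning}\label{sec:est}

\subsection{A Two-Scale Criterion}

Only values of $F$ on $[1/L,L]^2$ affect the loss. We may therefore modify $F$ so that it is smooth on $\R\times(0,\infty)$, with $\partial_1^2F\asymp1$ and $|\partial_1^3F|\lesssim1$ on $\R\times[1/L,L]$. To do so, interpolate smoothly from $\partial_1^2F(t,v)$ to the constant $1$ outside $t\in[1/L,L]$, and integrate twice from $t=v$. Define
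$$H(u)=\int F(g+u,g)\,dy,\qquad w=\tfrac12\partial_1^2F(g,g),\qquad \langle u,v\rangle=\int uvw\,dy,$$
and let $\|\cdot\|$ be the corresponding norm, which is equivalent to the $L_2$ norm. Then $H$ is convex,
\begin{equation}\label{eq:H}
H(u)\asymp\|u\|^2,\qquad |H(u+v)-H(u)|\lesssim(\|u\|+\|v\|)\|v\|,
\end{equation}
and $\Delta(\delta)^2=H\{u(\delta)\}$ for $u(\delta)=p_\delta-g$.

For $l$ a power of $2^q$, partition $[0,1]^q$ into $l$ equal cubes. Let $\mathcal S_l$ be the space of functions that are polynomials of degree at most $3\lceil s\rceil$ on each cube. Let $K_l$ be the orthogonal projection onto $\mathcal S_l$ for $\langle\cdot,\cdot\rangle$, with kernel defined by $K_lu(y)=\langle K_l(y,\cdot),u\rangle$. Since $w\asymp1$, rescaling each cube and applying Taylor's theorem give
\begin{equation}\label{eq:K}
|K_l(y,y')|\lesssim l\,\one(y,y'\text{ share a cube}),\qquad \|u-K_lu\|_\infty\lesssim l^{-s/q}\|u\|_{C^s}.
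\end{equation}

Our first lemma shows that the fine structure of a density affects the distance essentially only through its squared norm.

\begin{lemma}\label{lem:exp}
If $\|u\|_{C^s}\le2L$ and $m$ is a power of $2^q$, then
$$\Big|H(u)-H(K_mu)-\|u-K_mu\|^2\Big|\lesssim m^{-2s/q}\|u\|.$$
\end{lemma}

The remainder is the square of the approximation error, multiplied by $\|u\|$. So $m$ can be small enough for $K_mu$ to be estimated very accurately. Nor do we need the cubic correction used for integral functionals at low smoothness \citep{KP}.

Let $\Pi$ have dimension $V\le n$ and write $r=r_n(V)\le1$. Let $k$ be the smallest power of $2^q$ that is at least $r^{-q/s}$. Let $m$ be the smallest such power that is at least $\min(k,\sqrt{kV})$. Then $\sqrt k\le m\le k$ and
\begin{equation}\label{eq:tune}
m^{-2s/q}\le k^{-s/q}\asymp r,\qquad m+V+\sqrt{kV}\lesssim nr^2 .
\end{equation}

Take $n$ even, dropping an observation if needed, and split the sample into halves with averages $\Pb_1$ and $\Pb_2$. The method takes two inputs:
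\begin{itemize}
\item A pilot $\hat\eta_a$ with $\|\hat\eta_a(\cdot\mid x)\|_{C^s}\le L$ for all $x$. It is fixed, or fit on independent data on which we condition. The trivial choice $\hat\eta_a=g$ is allowed.
\item Weights $W_i\in[0,1/\epsilon]$. They may depend on the design $\cD=(X_i,A_i)_{i\le n}$, but not on the outcomes.
\end{itemize}
For $j=1,2$, estimate $u(\delta)$ by
$$\hat u_j(\delta)=\Pb_j\Big[W\delta_A(X)\big\{K_k(\cdot,Y)w(Y)-K_k\hat\eta_A(\cdot\mid X)\big\}+\sum_a\delta_a(X)K_k\{\hat\eta_a(\cdot\mid X)-g\}\Big].$$
With $R=K_k-K_m$, our criterion and learner are
\begin{equation}\label{eq:crit}
\hat D(\delta)=H\{K_m\hat u_1(\delta)\}+\big\langle R\hat u_1(\delta),R\hat u_2(\delta)\big\rangle,\qquad \hat\delta\in\arg\min_{\delta\in\Pi}\hat D(\delta).
\end{equation}
The first term is a plug-in estimate at the coarse scale. The second estimates the squared norm at the fine scale, where each factor alone may be mostly noise.

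We have $\E\{\hat u_j(\delta)\mid\cD\}=K_k\tilde u_j(\delta)$, where
$$\tilde u_j(\delta)=\Pb_j\Big[W\delta_A(X)(\eta_A-\hat\eta_A)(\cdot\mid X)+\sum_a\delta_a(X)\{\hat\eta_a(\cdot\mid X)-g\}\Big].$$
Confounding enters the analysis only through the design error
$$B=\max_j\sup_{\delta\in\Pi}\|\tilde u_j(\delta)-u(\delta)\|.$$

\begin{theorem}\label{thm:unif}
Let $\Pb\in\cP$ and let $\Pi$ have dimension $V\le n$. For any pilot and weights as above,
$$\E\sup_{\delta\in\Pi}\Big|\sqrt{\max\{\hat D(\delta),0\}}-\Delta(\delta)\Big|\lesssim r_n(V)+\E B.$$
The same bound holds for $\E\,\Reg(\hat\delta)$.
\end{theorem}

Theorem \ref{thm:unif} estimates the distances of all regimes at once. This includes regimes with $p_\delta=g$, where the first-order influence function of $D_f$ vanishes. It remains to choose inputs that make $B$ small.

\subsection{Restricted Classes}

We first use inverse probability weights. Let $\hat\pi_a\ge\epsilon$ be fixed or fit on independent data. Write $\|\cdot\|_2$ for the $L_2$ norm under $d\Pb(x)$ or $dy\,d\Pb(x)$, as appropriate.

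\begin{theorem}\label{thm:vc}
Let $\Pb\in\cP$, let $\Pi$ have dimension $V\le n$, and take $W_i=1/\hat\pi_{A_i}(X_i)$. Then
\begin{equation}\label{eq:dr}
\E\,\Reg(\hat\delta)\lesssim r_n(V)+\sum_a\|\hat\pi_a-\pi_a\|_2\|\hat\eta_a-\eta_a\|_2 .
\end{equation}
If $\Pi$ also shatters $V$ points, and in particular if it has VC dimension $V$, then
$$\inf_{\hat\delta}\sup_{\cP(\pi)}\E\,\Reg(\hat\delta)\asymp\sqrt{\frac Vn}+\Big(\frac{\sqrt V}{n}\Big)^{2s/(4s+q)}.$$
\end{theorem}

The two terms meet at $V=n^{q/(2s+q)}$, where both equal the density estimation rate. Above this threshold the regret has the same order as for a mean. Below it, regimes can be compared more accurately than their densities can be estimated. For a scalar outcome with a Lipschitz density and fixed $V$, the regret is $n^{-2/5}$, while density estimation has rate $n^{-1/3}$. A related effect occurs in rectangular matrices, where one singular subspace can be recoverable while the other is not \citep{CZ}.

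\begin{remark}
The product term in \eqref{eq:dr} cannot be improved in general. Suppose $\Pi$ also shatters $V$ points and contains both constant regimes. Take the pilots $\hat\pi_a=1/2$ and $\hat\eta_a=g$, with errors known to be at most $e_1\in[0,1]$ and $e_2\in[r,1]$. The construction for Theorem \ref{thm:lower}(a) has $\|\eta_a-g\|_\infty\le r$. So parts (a) and (c), together with \eqref{eq:dr}, give the minimax regret $r+e_1e_2$.
\end{remark}

\subsection{Unrestricted Regimes}

We now compete with all regimes in the model $\cP_\beta$. The propensity score cannot be estimated uniformly in this model, so we use balancing weights, in the spirit of \citet{Kallus} and \citet{HW}.

Partition $[0,1]^d$ into $V=\lfloor\rho_n^{-1/\beta}\rfloor^d$ equal cubes $C$, with centers $x_C$. Let $b_C(x)\in\R^{d_\beta}$ list the functions $\one(x\in C)(x-x_C)^\nu$ with $|\nu|\le\lceil\beta\rceil-1$. Let $\Pi_V$ consist of the regimes that, on each cube, are a mixture of $d_\beta+1$ rules $\one\{v^\top b_C(x)>0\}$, with rational $v$ and rational mixing weights. On half $j$, choose the weights in $[0,1/\epsilon]$ to minimize the convex function
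\begin{equation}\label{eq:imb}
I_j(W)=\sum_a\sum_C\sup_{\delta\in\Pi_V}\Big|\Pb_j\big[\{W\one(A=a)-1\}\delta_a(X)b_C(X)\big]\Big|_1 ,
\end{equation}
where $|\cdot|_1$ is the $\ell_1$ norm.

\begin{theorem}\label{thm:all}
Let regret be relative to all measurable regimes. For every $s,\beta>0$,
$$\inf_{\hat\delta}\sup_{\cP_\beta}\E\,\Reg(\hat\delta)\asymp n^{-\beta/(2\beta+d)}+n^{-2/(4+d/\beta+q/s)}.$$
The rate is attained by \eqref{eq:crit} with class $\Pi_V$, pilot $\hat\eta_a=g$ and weights minimizing \eqref{eq:imb}.
\end{theorem}

The phase is decided by comparing $d/\beta$ with $q/s$. If $d/\beta\ge q/s$, the rate is that of estimating one regression function, and the dimension and smoothness of the outcome drop out. If $d/\beta<q/s$, the two ratios are averaged, and the rate is faster than $n^{-s/(2s+q)}$. In the usual rate $n^{-1/(2+d/\beta+q/s)}$ for estimating $\eta_a$, they are instead added. By Theorem \ref{thm:lower}(b), a randomized trial has the same minimax rate as an unconfounded observational study with an arbitrarily rough propensity score.

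\subsection{Computation}

The cross-product term can make $\hat D$ nonconvex. On convex classes, such as those of Example \ref{ex:convex}, every approximate stationary point is nonetheless good enough. Write $\hat D'(\delta;h)$ for the derivative of $\hat D$ at $\delta$ in direction $h$.

\begin{proposition}\label{prop:comp}
In the setting of Theorem \ref{thm:unif}, let $\Pi$ be convex. The regret bound holds for any $\hat\delta\in\Pi$ such that $\hat D'(\hat\delta;\delta-\hat\delta)\ge-r^2$ for all $\delta\in\Pi$. Such a regime can be found by solving $O(n^4)$ problems of the form $\min_{\delta\in\Pi}\sum_ic_i\delta(X_i)$.
\end{proposition}

Each subproblem is the weighted classification problem used to learn a mean-optimal regime.

\subsection{Other Losses}

For quadratic distances we can also find the minimax regret without the square root.

\begin{proposition}\label{prop:sq}
Let $D_f$ be $L_2^2$ or $\chi^2$, and let $\Pi$ have dimension $V\le n$ and shatter $V$ points. Then
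$$\inf_{\hat\delta}\sup_{\cP(\pi)}\E\Big\{D_f(p_{\hat\delta},g)-\inf_{\delta\in\Pi}D_f(p_\delta,g)\Big\}\asymp\sqrt{\frac Vn}+\Big(\frac{\sqrt V}n\Big)^{4s/(4s+q)}.$$
\end{proposition}

For fixed $V$, this regret is root-$n$ exactly when $s\ge q/4$. Our last result shows that the polynomial gain over density estimation can fail for a nonsmooth distance.

\begin{theorem}\label{thm:tv}
Let $\Pi$ have dimension $V\le n$, shatter $V$ points, and contain both constant regimes. Let $\Reg_{\TV}$ be the regret for the loss $\TV(p_\delta,g)$. For all sufficiently large $n$,
$$\sqrt{\frac Vn}+\frac{n^{-s/(2s+q)}}{\log n}\ \lesssim\ \inf_{\hat\delta}\sup_{\cP(\pi)}\E\,\Reg_{\TV}(\hat\delta)\ \lesssim\ \sqrt{\frac Vn}+n^{-s/(2s+q)}.$$
Over the distributions in $\cP(\pi)$ for which the target is attainable, the minimax rate is $r_n(V)$.
\end{theorem}

\section{Discussion}

For smooth divergences and densities bounded away from zero, we found the minimax regret of density-optimal regimes over VC classes and over all regimes. Learning such a regime requires only the coarse shape of each counterfactual density and the size of its fine structure. Both are easier to estimate than the density itself.

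Several questions remain. Our tuning uses $s$ and $\beta$, and we have not studied adaptation. We treat the target as known, whereas a reference density will often be estimated. Vanishing densities may lead to different rates for different divergences. Proposition \ref{prop:sq} covers only quadratic distances, and Theorem \ref{thm:tv} leaves a logarithmic gap. Finally, if $\eta_1-\eta_0$ is smoother in $x$ than either density, higher-order corrections for confounding may help, as they do for conditional mean effects \citep{KBRW}.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Fix a smooth nonzero function $\psi$, compactly supported in $(0,1)^q$, with $\int\psi=0$ and $|\psi|\le1$. In this subsection $k$ is any $q$th power of an integer. Let $\psi_1,\dots,\psi_k$ be copies of $\psi$ with their arguments rescaled to the $k$ equal cubes of $[0,1]^q$. On $\cP$ we have $\Delta(\delta)\gtrsim\|p_\delta-g\|_1$. Our targets will be attainable, so it suffices to bound this $L_1$ norm from below.

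\paragraph{A common construction.}
Let $C_1,\dots,C_V$ be disjoint covariate sets, each of probability $1/V$. Let $\varphi_j$ take values in $[0,1]$, vanish outside $C_j$, and satisfy $\Pb\varphi_j\gtrsim1/V$. For $\sigma\in\{0,1\}^V$ and $\theta\in\{-1,1\}^k$, put
$$\eta_a(y\mid x)=g(y)+\rho\,v_\theta(y)\sum_j\varphi_j(x)\one(a\ne\sigma_j),\qquad v_\theta=\sum_l\theta_l\psi_l .$$
Assumption 2 holds when $\rho\le ck^{-s/q}$ for a small constant $c$. For every regime,
\begin{equation}\label{eq:loss}
\|p_\delta-g\|_1=\rho\|\psi\|_1\sum_j\Pb(\varphi_j\delta_{1-\sigma_j}),
\end{equation}
which vanishes if $\delta=\sigma_j$ on each $C_j$. Give $(\sigma,\theta)$ the uniform prior. Reveal both potential outcomes, taken to be independent given $X$. Let $P_\sigma$ be the law of these data, averaged over $\theta$.

Fix $j$, and let $Q$ be the corresponding law with $\varphi_j$ replaced by zero. It does not depend on $\sigma_j$. We claim that
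\begin{equation}\label{eq:kl}
\KL(P_\sigma,Q)\lesssim\min\Big\{\frac{n\rho^2}{V},\ \frac{n^2\rho^4}{Vk}\Big\}.
\end{equation}
The first bound follows by conditioning on $\theta$ and using convexity of $\KL$.

For the second, condition on the covariates, and let $N$ of them fall in $C_j$. Let $U$ collect the outcomes of subjects outside $C_j$; it has the same law under $P_\sigma$ and $Q$. The likelihood of $U$ factorizes over outcome cubes. So given $U$, the $\theta_l$ are independent, with means $\mu_l$, say. Flipping one $\theta_l$ changes the law of $U$ by $O(n\rho^2/k)$ in $\KL$. Pinsker's inequality and prior independence therefore give
$$\E\mu_l^2\le2I(\theta_l;U)\le2I(\theta_l;U\mid\theta_{-l})\lesssim n\rho^2/k,$$
where $I$ denotes mutual information.

Put $\kappa_l=\int\psi_l^2/g\le L/k$ and $\tau=\rho^2\sum_i\varphi_j(X_i)^2\le\rho^2N$. Let $\theta,\theta'$ be independent draws from the posterior given $U$. Under $Q$, the outcomes in $C_j$ are independent of $U$ and of each other, with density $g$. The $\chi^2$ divergence between their two conditional laws given $U$ thus satisfies
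\begin{align*}
1+\chi^2&=\E\Big[\prod_i\Big\{1+\rho^2\varphi_j(X_i)^2\sum_l\kappa_l\theta_l\theta_l'\Big\}\,\Big|\,U\Big]\\
&\le\E\Big[\exp\Big(\tau\sum_l\kappa_l\theta_l\theta_l'\Big)\,\Big|\,U\Big]=\prod_l\big\{\cosh(\tau\kappa_l)+\mu_l^2\sinh(\tau\kappa_l)\big\}.
\end{align*}
Now use $\KL\le\log(1+\chi^2)$, and $\log(\cosh t+\mu^2\sinh t)\le t^2/2+\mu^2t$ for $t\ge0$. After averaging over $U$, the divergence given the covariates is $\lesssim\rho^4(N^2+nN)/k$. Since $N\le n$ and $\E N=n/V$, this proves \eqref{eq:kl}.

Suppose the right side of \eqref{eq:kl} is below a small constant. By Pinsker's inequality and the triangle inequality through $Q$, we have $\TV(P_\sigma,P_{\sigma'})\le1/2$ whenever $\sigma$ and $\sigma'$ differ only at $j$. Since $\hat\delta_0+\hat\delta_1=1$, it follows that
$$\E_\sigma\Pb(\varphi_j\hat\delta_{1-\sigma_j})+\E_{\sigma'}\Pb(\varphi_j\hat\delta_{1-\sigma'_j})\ge\tfrac12\Pb\varphi_j .$$
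Average over $\sigma$ and sum over $j$, as in Assouad's lemma. The Bayes risk for \eqref{eq:loss} is then $\gtrsim\rho$.

\paragraph{Part (a).}
Let $X$ be uniform on the shattered points, and let the $\varphi_j$ be their indicators. Use the construction twice. First take $k=1$ and $\rho=c\sqrt{V/n}$. Then take $k=\lceil(n^2/V)^{1/(4s+q)}\rceil^q$ and $\rho=ck^{-s/q}$. In both cases the right side of \eqref{eq:kl} is at most $c^2$. This gives the two terms of $r_n(V)$.

\paragraph{Part (b).}
Let $X$ be uniform on $[0,1]^d$. Let the $C_j$ be $V=\lceil\rho_n^{-1/\beta}\rceil^d$ equal cubes, and let the $\varphi_j$ be rescaled copies of a smooth nonnegative bump. Take $k=\lceil\rho_n^{-1/s}\rceil^q$ and $\rho=c\rho_n$. For small $c$, the distributions lie in $\cP_\beta$. By \eqref{eq:rho}, either $n\rho_n^{2+d/\beta}=1$ or $n^2\rho_n^{4+d/\beta+q/s}=1$. So the right side of \eqref{eq:kl} is again at most $c^2$.

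\paragraph{Part (c).}
We perturb the two nuisance functions with common signs, an idea from \citet{Robins}. Let $X$ be uniform on $M$ points, which carry independent uniform signs $\lambda_x$. Put $t_1=ce_1$ and $t_2=ce_2$. Under hypothesis $b\in\{0,1\}$, let
$$\pi_b(x)=\frac{1+t_1\lambda_x}2,\qquad \eta_b(y\mid x)=g(y)+t_2(\lambda_x-t_1)\psi(y),\qquad\eta_{1-b}=g .$$
For small $c$ these distributions belong to the stated model, and a constant regime attains $g$.

We have $\E\{(1+t_1\lambda_x)(\lambda_x-t_1)\}=0$. So if the $X_i$ are distinct, the pairs $(A_i,Y_i)$ are independent with density $g(y)/2$ under either hypothesis. Hence $\sum_b\E_b\Pb\hat\delta_b\ge1-n^2/M$. Moreover,
$$\|p_{\hat\delta}-g\|_1\ge t_2\|\psi\|_1\Big\{t_1\Pb\hat\delta_b-\Big|\frac1M\sum_x\hat\delta_b(x)\lambda_x\Big|\Big\}.$$
Given the data, the signs at unobserved points remain independent and uniform. The last absolute value therefore has mean at most $n/M+M^{-1/2}$. Average over $b$ and let $M\to\infty$. \qed

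\subsection{Proof of Lemma \ref{lem:exp}}

Write $F\{g(y)+t,g(y)\}=w(y)t^2+h(y,t)$, and use primes for derivatives in $t$. Then $|h''(y,t)|\lesssim|t|$, and $h'\{y,u(y)\}=w(y)u(y)^2\zeta(y)$ with
$$\zeta=\frac1w\int_0^1(1-z)\,\partial_1^3F(g+zu,g)\,dz .$$
Since $\zeta$ is a smooth function of $(g,u)$, we have $\|\zeta\|_{C^s}\lesssim1$.

Let $v=u-K_mu$ and $\tau=m^{-s/q}$. Then $\|v\|_\infty\lesssim\tau$ and $\|v\|\le\|u\|$. By Pythagoras' theorem and Taylor's theorem,
$$H(u)-H(K_mu)-\|v\|^2=\int\{h(y,u)-h(y,u-v)\}\,dy=\langle u^2\zeta,v\rangle+O\Big(\int(|u|+|v|)v^2\Big).$$
The last term is $O(\tau^2\|u\|)$.

On each of the $m$ cubes, let $u_0$ and $\zeta_0$ be the Taylor polynomials of $u$ and $\zeta$ of degree $\lceil s\rceil-1$. Both have error $O(\tau)$, so $|u^2\zeta-u_0^2\zeta_0|\lesssim\tau|u|+\tau^2$. The function $u_0^2\zeta_0$ belongs to $\mathcal S_m$, and so is orthogonal to $v$. Therefore
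$$|\langle u^2\zeta,v\rangle|\lesssim\tau\int|u||v|+\tau^2\int|v|\lesssim\tau^2\|u\|.$$
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:unif}}

We begin with a Gaussian inequality. Let $\gamma,\gamma'$ be independent standard Gaussian vectors. Write $\circ$ for the entrywise product and $|\cdot|_2$ for the Euclidean norm.

\begin{lemma}\label{lem:gauss}
Let $\mathcal T\subset[0,1]^N$ satisfy $\E\sup_{t\in\mathcal T}|\gamma^\top(t\circ v)|\le J|v|_2$ for all $v$, and let $\mathcal T'$ satisfy the same condition. For matrices $M$ of compatible size,
\begin{align}
\E\sup_t|M(\gamma\circ t)|_2&\lesssim\|M\|_F+J\|M\|_{\rm op},\label{eq:g1}\\
\E\sup_{t,t'}|(\gamma\circ t)^\top M(\gamma'\circ t')|&\lesssim J\|M\|_F+J^2\|M\|_{\rm op}.\label{eq:g2}
\end{align}
\end{lemma}

\begin{proof}
Let $G(U)=\E\sup_{v\in U}\gamma^\top v$. We use the following case of Theorem 1 of \citet{Maurer}. If $0\in U$, and $\Phi$ is a family of $1$-Lipschitz maps vanishing at $0$, then
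$$G\{\Phi(U)\}\lesssim G(U)+\mathrm{diam}(U)\sup_{v\ne v'}\frac{\E\sup_{\phi\in\Phi}\gamma^\top\{\phi(v)-\phi(v')\}}{|v-v'|_2},$$
with a universal constant. The result is stated for finite sets and extends to ours by approximation. For the maps $v\mapsto t\circ v$ it gives
\begin{equation}\label{eq:chain}
\E\sup_{t\in\mathcal T,\,v\in U}\gamma^\top(t\circ v)\lesssim G(U)+J\,\mathrm{diam}(U).
\end{equation}
For \eqref{eq:g1}, take $U=\{M^\top z:|z|_2\le1\}$. Then $G(U)\le\|M\|_F$ and $\mathrm{diam}(U)=2\|M\|_{\rm op}$.

For \eqref{eq:g2}, condition on $\gamma'$ and apply \eqref{eq:chain} to $U=\{0\}\cup\{\pm M(\gamma'\circ t'):t'\in\mathcal T'\}$. Integrating first over $\gamma'$ shows that $\E G(U)\le J\,\E|M^\top\gamma|_2\le J\|M\|_F$. Inequality \eqref{eq:g1} bounds $\E\,\mathrm{diam}(U)$.
\end{proof}

On either half of the sample, the set of vectors $(\delta_{A_i}(X_i))_i$, $\delta\in\Pi$, satisfies the condition of the lemma with $J\lesssim\sqrt V$. This follows from Dudley's entropy bound, using \eqref{eq:ent} with $Q$ placing mass $v_i^2/|v|_2^2$ at $X_i$. The same holds for $(\delta_a(X_i))_i$ with $a$ fixed.

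Define the noise $\xi_j(\delta)=\hat u_j(\delta)-K_k\tilde u_j(\delta)$. For $\lambda\in\mathcal S_k$,
$$\langle\lambda,\xi_j(\delta)\rangle=\Pb_j\Big[W\delta_A(X)\Big\{(\lambda w)(Y)-\int(\lambda w)(y)\,\eta_A(y\mid X)\,dy\Big\}\Big].$$
Given $\cD$, the summands are independent and centered. Let $\Lambda$ be the set of functions $R\tilde u_j(\delta)$ and $R\{\tilde u_j(\delta)-\tilde u_j(\delta')\}$, for $j=1,2$ and $\delta,\delta'\in\Pi$. It is fixed given $\cD$. Define nonnegative variables by
$$T_1=\sup_\delta\|K_m\xi_1(\delta)\|,\quad T_2^2=\sup_{\delta,\delta'}|\langle R\xi_1(\delta),R\xi_2(\delta')\rangle|,\quad T_3=\max_j\sup_{\lambda\in\Lambda,\,\delta}\frac{|\langle\lambda,\xi_j(\delta)\rangle|}{\|\lambda\|+r}.$$

\begin{lemma}\label{lem:noise}
$\E T_1\lesssim r$, $\E T_2^2\lesssim r^2$ and $\E T_3\lesssim r$.
\end{lemma}

\begin{proof}
We condition on $\cD$ throughout. Let $N_l$ be the largest number of outcomes in one of the $l$ cubes. Each outcome falls in a given cube with probability at most $L/l$. Hence $\E e^{N_l}\le l\exp\{(e-1)Ln/l\}$, and
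$$\E N_l\lesssim n/l+\log(2l).$$
By \eqref{eq:tune}, for $l\le k$ we also have
\begin{equation}\label{eq:log}
Vl\log(2l)/n^2\lesssim r^4\log(e/r)\lesssim r^2 .
\end{equation}

\emph{The term $T_1$.} Let $b$ be an orthonormal basis of $\mathcal S_l$, for $l\le k$. Symmetrize, and replace the random signs by Gaussians at the cost of a constant. This bounds $\E\sup_\delta\|K_l\xi_1(\delta)\|$ by a multiple of the expected left side of \eqref{eq:g1}, where $M$ has columns $(2/n)W_iw(Y_i)b(Y_i)$. By \eqref{eq:K}, $M^\top M$ has entries $O(l/n^2)$, and is block diagonal when observations are grouped by cube. Thus $\|M\|_F^2\lesssim l/n$ and $\|M\|_{\rm op}^2\lesssim lN_l/n^2$. It follows that
\begin{equation}\label{eq:T1}
\E\sup_\delta\|K_l\xi_1(\delta)\|\lesssim\Big\{\frac{l+V}n+\frac{Vl\log(2l)}{n^2}\Big\}^{1/2}.
\end{equation}
For $l=m$ this is $O(r)$, by \eqref{eq:tune} and \eqref{eq:log}.

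\emph{The term $T_2$.} The spaces $\mathcal S_l$ are nested, so $\langle R\xi_1,R\xi_2\rangle=\langle K_k\xi_1,K_k\xi_2\rangle-\langle K_m\xi_1,K_m\xi_2\rangle$. Fix $l\in\{m,k\}$. Symmetrizing each half in turn leads to \eqref{eq:g2}, with
$$M_{ii'}=(2/n)^2W_iW_{i'}w(Y_i)w(Y_{i'})K_l(Y_i,Y_{i'})$$
for $i$ in the first half and $i'$ in the second. By \eqref{eq:K}, $\E\|M\|_F^2\lesssim l/n^2$ and $\|M\|_{\rm op}\lesssim lN_l/n^2$. Therefore
\begin{equation}\label{eq:T2}
\E\sup_{\delta,\delta'}|\langle K_l\xi_1(\delta),K_l\xi_2(\delta')\rangle|\lesssim\frac{\sqrt{lV}}n+\frac Vn+\frac{Vl\log(2l)}{n^2}\lesssim r^2 .
\end{equation}

\emph{The term $T_3$.} If $m=k$, then $T_3=0$. Otherwise $m\ge\sqrt{kV}$. Put $\Gamma=(k/m)^{s/q}\ge1$. Then
\begin{equation}\label{eq:Gam}
\Gamma r\asymp m^{-s/q}\le1,\qquad V\log(e\Gamma)\lesssim Vk/m\le\sqrt{kV}\lesssim nr^2 .
\end{equation}
Let $\|\cdot\|_n$ be the empirical $L_2$ norm over all $n$ covariate values. By definition of $\tilde u_j$,
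$$\|\tilde u_j(\delta)\|_{C^s}\lesssim1,\qquad\|\tilde u_j(\delta)-\tilde u_j(\delta')\|_{C^s}\lesssim\|\delta-\delta'\|_n .$$
By \eqref{eq:K}, $\|Rh\|_\infty\lesssim\Gamma r\|h\|_{C^s}$ for any $h$. So each $\lambda\in\Lambda$ has $\|\lambda\|_\infty\lesssim\Gamma r$, and is $O(\Gamma r)$-Lipschitz in its indexing regimes, from $\|\cdot\|_n$ to $\|\cdot\|_\infty$. The normalized function $\bar\lambda=\lambda/(\|\lambda\|+r)$ has $\|\bar\lambda\|\le1$ and $\|\bar\lambda\|_\infty\lesssim\Gamma$. It is $O(\Gamma^2)$-Lipschitz, because
$$\|\bar\lambda-\bar\lambda'\|_\infty\le\|\lambda-\lambda'\|_\infty/r+\|\lambda'\|_\infty\|\lambda-\lambda'\|/r^2 .$$

Fix $j$ and one of the four forms of $\lambda$. The process $\langle\bar\lambda,\xi_j(\delta)\rangle$ is indexed by at most three regimes. Equip these with the sum of their $\|\cdot\|_n$ distances. By Hoeffding's inequality, the process is sub-Gaussian for $O(\Gamma^2/\sqrt n)$ times this metric. Take a net of radius $\Gamma^{-3}$, with log cardinality $O\{V\log(e\Gamma)\}$. By Dudley's bound \citep[Corollary 2.2.8]{VW}, the expected largest increment from the nearest net point is at most a constant times
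$$\frac{\Gamma^2}{\sqrt n}\int_0^{\Gamma^{-3}}\sqrt{V\log(e/t)}\,dt\lesssim\sqrt{V/n}\le r .$$
At each net point, the summands have variance $O(1)$ and size $O(\Gamma)$. By Bernstein's inequality and a union bound, the expected maximum over the net is at most a constant times
$$\sqrt{V\log(e\Gamma)/n}+\Gamma V\log(e\Gamma)/n\lesssim r+\Gamma r^2\lesssim r,$$
where we used \eqref{eq:Gam}.
\end{proof}

We can now prove the theorem. Let $\cE=r+B+T_1+T_2+T_3$, so that $\E\cE\lesssim r+\E B$. Fix $\delta$ and suppress it from the notation. By \eqref{eq:K}, $\|u-K_ku\|^2\lesssim r\|u\|$. Together with Lemma \ref{lem:exp} and \eqref{eq:tune}, this gives
$$\big|H(u)-H(K_mu)-\|Ru\|^2\big|\lesssim r\|u\| .$$
Next, $\|K_m\hat u_1-K_mu\|\le B+T_1$. So by \eqref{eq:H},
$$|H(K_m\hat u_1)-H(K_mu)|\lesssim\|u\|\cE+\cE^2 .$$
Finally,
\begin{equation}\label{eq:cross}
\langle R\hat u_1,R\hat u_2\rangle=\langle R\tilde u_1,R\tilde u_2\rangle+\langle R\tilde u_1,\xi_2\rangle+\langle R\tilde u_2,\xi_1\rangle+\langle R\xi_1,R\xi_2\rangle .
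\end{equation}
This differs from $\|Ru\|^2$ by at most $2\|Ru\|B+B^2+2(\|Ru\|+B+r)T_3+T_2^2$. Since $\|Ru\|\le\|u\|\asymp\Delta$, we conclude that
$$|\hat D(\delta)-\Delta(\delta)^2|\lesssim\Delta(\delta)\cE+\cE^2\qquad\text{for all }\delta\in\Pi .$$

Let $\hat\Delta=\sqrt{\max(\hat D,0)}$. If $\Delta\ge\cE$, then $|\hat\Delta-\Delta|\le|\hat D-\Delta^2|/\Delta\lesssim\cE$. If $\Delta<\cE$, then both $\hat\Delta$ and $\Delta$ are $O(\cE)$. Hence
\begin{equation}\label{eq:final}
\sup_{\delta\in\Pi}|\hat\Delta(\delta)-\Delta(\delta)|\lesssim\cE .
\end{equation}
A minimizer of $\hat D$ also minimizes $\hat\Delta$, so its regret is at most twice this supremum. \qed

\subsection{Proof of Theorem \ref{thm:vc}}

With these weights, $\tilde u_j(\delta)$ is an average of independent, identically distributed terms $\sum_a\delta_a(X_i)h_{a,i}$. The functions $h_{a,i}$ do not depend on $\delta$, and $\|h_{a,i}\|\lesssim1$. Symmetrize, and apply \eqref{eq:g1} for each $a$, with $M$ having columns $(2/n)h_{a,i}$ in an orthonormal basis of their span. Since $\|M\|_{\rm op}\le\|M\|_F\lesssim n^{-1/2}$, we get
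$$\E\sup_\delta\|\tilde u_j(\delta)-\E\tilde u_j(\delta)\|\lesssim\sqrt{V/n}.$$
By iterated expectation,
$$\E\tilde u_j(\delta)-u(\delta)=\sum_a\int\delta_a(x)\Big\{\frac{\pi_a(x)}{\hat\pi_a(x)}-1\Big\}(\eta_a-\hat\eta_a)(\cdot\mid x)\,d\Pb(x).$$
The Minkowski and Cauchy--Schwarz inequalities now give
\begin{equation}\label{eq:B}
\E B\lesssim\sqrt{V/n}+\sum_a\|\hat\pi_a-\pi_a\|_2\|\hat\eta_a-\eta_a\|_2 .
\end{equation}
Theorem \ref{thm:unif} yields \eqref{eq:dr}. For the minimax statement, take $\hat\pi=\pi$ and $\hat\eta_a=g$, and use Theorem \ref{thm:lower}(a). \qed

\subsection{Proof of Theorem \ref{thm:all}}

The lower bound is Theorem \ref{thm:lower}(b). For the upper bound, Taylor expansion in $x$ gives
\begin{equation}\label{eq:taylor}
\eta_a(y\mid x)-g(y)=\sum_C\vartheta_{a,C}(y)^\top b_C(x)+O(V^{-\beta/d}),
\end{equation}
uniformly in $x$ and $y$, with uniformly bounded coefficients $\vartheta_{a,C}(y)$.

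\paragraph{Approximation.}
Fix a cube $C$. As $\delta$ ranges over all regimes, the vectors $\Pb(\delta b_C)$ form a bounded convex subset of $\R^{d_\beta}$. Its support function at $v$ is $\Pb\{\max(v^\top b_C,0)\}$, which is attained by the rule $\one(v^\top b_C>0)$. Support functions of bounded sets are continuous. So the closed convex hull of the vectors from rules with rational $v$ has the same support function, and therefore contains the whole set.

By Carath\'eodory's theorem, each $\Pb(\delta b_C)$ is then a limit of vectors from rational mixtures of $d_\beta+1$ such rules. Do this on every cube, and apply \eqref{eq:taylor}. For every regime $\delta$ we obtain $\delta'\in\Pi_V$ with $\|p_\delta-p_{\delta'}\|_\infty\lesssim V^{-\beta/d}$. By \eqref{eq:H}, $\sqrt H$ is Lipschitz. Restricting to $\Pi_V$ thus increases the optimal loss by $O(V^{-\beta/d})$.

\paragraph{Dimension.}
The threshold rules on one cube have VC dimension at most $d_\beta$. Their mixtures of $d_\beta+1$ terms therefore have log covering number $O\{\log(e/t)\}$ under any probability measure. Given $Q$, cover each cube of positive mass at radius $t$ under $Q(\cdot\mid C)$, and combine the covers. This proves \eqref{eq:ent} for $\Pi_V$, with $C_0$ depending only on $\beta$ and $d$.

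\paragraph{Balance.}
With $\hat\eta_a=g$, we have $\tilde u_j(\delta)=\sum_a\Pb_j\{W\one(A=a)\delta_a(\eta_a-g)\}$. Since the weights are bounded, \eqref{eq:taylor} gives
$$\sup_{\delta\in\Pi_V}\|\tilde u_j(\delta)-u(\delta)\|_\infty\lesssim V^{-\beta/d}+I_j(W)+\sum_{a,C}\sup_{\delta\in\Pi_V}|(\Pb_j-\Pb)(\delta_ab_C)|_1 .$$
The true weights $W_i^\circ=1/\pi_{A_i}(X_i)$ are feasible, so $I_j(W)\le I_j(W^\circ)$. Each summand of $I_j(W^\circ)$, and of the last sum, is bounded by $d_\beta$ suprema of centered empirical processes. Their classes have bounded uniform entropy integrals, and envelopes that are a constant times $\one(X\in C)$. Each expected supremum is therefore $O[\{\Pb(X\in C)/n\}^{1/2}]$ \citep[Theorem 2.14.1]{VW}. Summing over cubes by Cauchy--Schwarz gives $\E B\lesssim V^{-\beta/d}+\sqrt{V/n}$.

\paragraph{Conclusion.}
We have $V\asymp\rho_n^{-d/\beta}$ and $V\le n\rho_n^2\le n$. By Theorem \ref{thm:unif} and the steps above, the regret against all regimes is $\lesssim V^{-\beta/d}+r_n(V)$. The inequalities $n\rho_n^{2+d/\beta}\ge1$ and $n^2\rho_n^{4+d/\beta+q/s}\ge1$ show that this is $O(\rho_n)$. \qed

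\subsection{Proof of Proposition \ref{prop:comp}}

The maps $\hat u_j$ are affine and $H$ is convex. Thus, for every $\delta\in\Pi$,
$$\hat D(\delta)\ge\hat D(\hat\delta)+\hat D'(\hat\delta;\delta-\hat\delta)+\big\langle R\{\hat u_1(\delta)-\hat u_1(\hat\delta)\},R\{\hat u_2(\delta)-\hat u_2(\hat\delta)\}\big\rangle .$$
Let $z=\|R\{u(\delta)-u(\hat\delta)\}\|$. Expand the inner product as in \eqref{eq:cross}, recalling that $\Lambda$ contains differences. It is at least
$$z^2-4zB-4B^2-4(z+2B+r)T_3-4T_2^2\ge-C_1\cE^2$$
for a constant $C_1$. Hence $\hat D(\hat\delta)\le\inf_\Pi\hat D+(C_1+1)\cE^2$, and so $\hat\Delta(\hat\delta)\le\inf_\Pi\hat\Delta+O(\cE)$. The regret bound follows from \eqref{eq:final}.

To find such a point we use the Frank--Wolfe method, as in \citet{LJ}. By \eqref{eq:K}, $\|\hat u_j(\delta)\|^2\lesssim k$. So $|\hat D|$, and its second derivative along any segment of $\Pi$, are at most $C_2k$ for a constant $C_2\ge1$. The derivative toward $\delta$ is affine in $(\delta(X_i))_i$, so minimizing it is one subproblem. If the minimum is at least $-r^2$, stop. Otherwise move a fraction $r^2/(C_2k)$ of the way toward the minimizer. This lowers $\hat D$ by at least $r^4/(2C_2k)$. The method stops after $O(k^2/r^4)$ steps, which is $O(n^4)$ because $k\lesssim n^2r^4$. \qed

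\subsection{Proof of Proposition \ref{prop:sq}}

Here $D_f(p_\delta,g)=\|u(\delta)\|^2$. Take $\hat\pi=\pi$ and $\hat\eta_a=g$, and minimize $\langle\hat u_1(\delta),\hat u_2(\delta)\rangle$. Expand as in \eqref{eq:cross}, and note that $\|u\|$ and $B$ are bounded. Uniformly in $\delta$, the error of this criterion is at most a constant times
$$r^2+B+\sup_\delta|\langle\xi_1(\delta),\xi_2(\delta)\rangle|+\max_{j\ne j'}\sup_\delta|\langle K_k\tilde u_{j'}(\delta),\xi_j(\delta)\rangle| .$$
The second and third terms have means $O(\sqrt{V/n})$ and $O(r^2)$, by \eqref{eq:B} and \eqref{eq:T2}. In the last term, $K_k\tilde u_{j'}(\delta)$ is uniformly bounded, and is $O(1)$-Lipschitz from $\|\cdot\|_n$ to $\|\cdot\|_\infty$. Given $\cD$, Hoeffding's inequality and Dudley's bound show that this term has mean $O(\sqrt{V/n})$. So the regret is $\lesssim\sqrt{V/n}+r^2$, which is the stated rate.

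The lower bound $r^2$ follows from Theorem \ref{thm:lower}(a) with an attainable target, and Jensen's inequality. For the other term, use the construction in part (a) with $k=1$, $\theta=1$ and $\rho=c\sqrt{V/n}$, and add $c\psi$ to every $\eta_a$. Then
$$p_\delta-g=\Big\{c+\rho\sum_j\Pb(\varphi_j\delta_{1-\sigma_j})\Big\}\psi .$$
The excess distance is therefore $\gtrsim\rho\sum_j\Pb(\varphi_j\delta_{1-\sigma_j})$. Neighboring hypotheses are $O(n\rho^2/V)$ apart in $\KL$. The Assouad argument of Section \ref{app:lower} gives a regret $\gtrsim\sqrt{V/n}$. \qed

\subsection{Proof of Theorem \ref{thm:tv}}

\paragraph{Upper bounds.}
Take $\hat\pi=\pi$ and $\hat\eta_a=g$, now with $k\asymp n^{q/(2s+q)}$, and minimize $\|\hat u_1(\delta)\|_1$. The regret is $\lesssim\sup_\delta\|\xi_1(\delta)\|+B+k^{-s/q}$. Inequality \eqref{eq:T1} did not use the choice of $k$. Applying it with $l=k$, together with \eqref{eq:B} and $k\log(2k)\lesssim n$, gives the upper bound. If the target is attainable, then $\Reg_{\TV}\lesssim\Reg$. The rate $r_n(V)$ in that case follows from Theorems \ref{thm:lower}(a) and \ref{thm:vc}.

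\paragraph{Lower bound.}
The term $\sqrt{V/n}$ comes from Theorem \ref{thm:lower}(a). For the other term we use moment matching, following \citet{LNS}. For each even $t\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $t$ moments and $\int|\theta|\,d(\nu_1-\nu_0)\gtrsim1/t$ \citep[Lemma 1]{CL}. Take $t=2\lceil\log n\rceil$, $k=(2\lceil n^{1/(2s+q)}\rceil)^q$ and $\rho=ck^{-s/q}$. Split the $k$ cubes into two equal groups $\mathcal J_0$ and $\mathcal J_1$, and set
$$\eta_a(y\mid x)=g(y)+\rho\sum_{l\in\mathcal J_a}\theta_l\psi_l(y).$$
Let $\bar\theta_a$ be the average of $|\theta_l|$ over $\mathcal J_a$. For every regime,
$$\TV(p_\delta,g)=\tfrac14\rho\|\psi\|_1\sum_a\bar\theta_a\,\Pb\delta_a .$$
So a constant regime is optimal, and the regret is nonnegative.

Under hypothesis $b\in\{0,1\}$, draw the $\theta_l$ independently, from $\nu_0$ on $\mathcal J_b$ and from $\nu_1$ on $\mathcal J_{1-b}$. By Chebyshev's inequality, $\bar\theta_{1-b}-\bar\theta_b\gtrsim1/t$ with probability $1-O(t^2/k)$. On that event the regret is $\gtrsim(\rho/t)\,\Pb\hat\delta_{1-b}$.

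It remains to show that the hypotheses cannot be distinguished. Reveal both potential outcomes, taken to be independent. The cube counts of each arm have a law that does not depend on $\theta$, and given the counts the cubes are independent. Suppose arm $a$ has $N$ outcomes in cube $l\in\mathcal J_a$. Relative to $g$ normalized on that cube, their likelihood ratio is $\prod_i\{1+\rho\theta_l(\psi_l/g)(Y_i^a)\}$. Under this reference law, $\psi_l/g$ has mean zero and is bounded by $L$. The terms of the expanded product are thus orthogonal, and those of degree at most $t$ agree under $\nu_0$ and $\nu_1$. So the total variation distance between the two mixtures for this cube is at most
$$\Big\{\sum_{j>t}\binom Nj(L\rho)^{2j}\Big\}^{1/2}.$$
We have $\E\binom Nj\le(Ln/k)^j/j!$, and $L^3n\rho^2/k\le1$ for small $c$. Summing over cubes, the distance between the hypotheses is at most $k(\sum_{j>t}1/j!)^{1/2}$, which tends to zero. Hence $\sum_b\E_b\Pb\hat\delta_{1-b}\ge1-o(1)$, and the minimax regret is $\gtrsim\rho/t\asymp n^{-s/(2s+q)}/\log n$. \qed

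\end{document}
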